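\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Convex minimization over the $\ell_1$-ball at the optimal large-scale rate using an active-set method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sparse models are fitted by minimizing, over an $\ell_1$-ball of radius $\tau$ in $\R^n$, a convex function whose gradient is $L$-Lipschitz in the Euclidean norm. We give a deterministic active-set method that, knowing $L$, reaches accuracy $\epsilon$ with $O((L\tau^2/\epsilon)^{1/3})$ first-order oracle calls, where the constant is absolute. The earlier upper bounds with this exponent that we know of carry logarithmic factors or require a quadratic objective. Every iterate has $O(L\tau^2/\epsilon)$ non-zero components, and an iteration costs $O(n)+\poly(L\tau^2/\epsilon)$ operations besides the oracle. For large $n$, the number of calls and the sparsity are both optimal up to constants, even among randomized methods. More generally, we determine up to absolute constants the minimax error after $T\le n/32$ calls for convex functions with H\"older continuous gradient, over every compact convex set that is invariant under permutations and sign changes of the coordinates.
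\end{abstract}

\section{Introduction}
We study how many gradients are needed to solve
\begin{equation}\label{prob}
\min\{\varphi(x)\colon x\in\B\},\qquad \B=\{x\in\R^n\colon \|x\|_1\le\tau\}.
\end{equation}
The function $\varphi\colon\R^n\to\R$ is convex, and $\nabla\varphi$ is Lipschitz continuous in the Euclidean norm $\|\cdot\|$ with a known constant $L$. We write $x^*$ for a solution and $\varphi^*$ for the optimal value. An \emph{oracle call} at $x$ returns $\varphi(x)$ and $\nabla\varphi(x)$. The LASSO and $\ell_1$-constrained logistic regression are the standard examples.

Two families of first-order methods are commonly applied to~\eqref{prob}. Projected gradient methods~\cite{BMR,Condat} exploit the low cost of projecting onto $\B$, and their accelerated versions~\cite{AT,Nesterov} have error $O(L\tau^2/T^2)$ after $T$ calls. Frank-Wolfe methods~\cite{Clarkson,Jaggi} have error $O(L\tau^2/T)$, but they reach accuracy $\epsilon$ with only $O(L\tau^2/\epsilon)$ non-zero components. Cristofari, De Santis, Lucidi and Rinaldi~\cite{CDLR} combined gradient projection with an active-set strategy designed for $\B$. They proved that limit points are stationary, without assuming convexity, and observed large savings in experiments. Their work raises the question of how fast a method that exploits the structure of $\B$ can be.

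Guzm\'an~\cite{Guzman} posed the oracle complexity of~\eqref{prob} as an open problem, since the lower bound technique of~\cite{GN} gives only the order $L\tau^2/T^3$. The exponent was settled in 2026. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina~\cite{BGMM} and Mart\'inez-Rubio and Guzm\'an~\cite{MG} obtained nearly optimal rates for the non-smooth version of the problem, the latter with an efficient algorithm. Loginov et al.~\cite{Loginov} reached $T^{-3}$ up to logarithmic factors by a level method based on Steiner points. Ouyang~\cite{Ouyang} proved an $O(T^{-3})$ bound for quadratic objectives. To our knowledge, it remained open whether logarithmic factors can be avoided for general convex functions.

We show that they can, by an active-set method that also has the sparsity of Frank-Wolfe.
\begin{itemize}
\item A deterministic algorithm solves~\eqref{prob} to accuracy $\epsilon\le L\tau^2$ with $O((L\tau^2/\epsilon)^{1/3})$ calls. It moves only $O(L\tau^2/\epsilon)$ variables away from zero, and its work per iteration is $O(n)+\poly(L\tau^2/\epsilon)$ (Theorem~\ref{th:main}).
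\item For $n\ge 32T$, no randomized algorithm improves on the order $L\tau^2/T^3$ (Corollary~\ref{cor:l1}).
\item For $n\ge32T$, a single formula gives the minimax error, up to absolute constants, over every compact convex set invariant under permutations and sign changes. It covers every H\"older exponent of the gradient, including the non-smooth case (Theorem~\ref{th:general}).
\end{itemize}

The main new idea concerns the choice of search points. We split $x$ into two non-negative vectors, as in the simplex reformulation of~\cite{CDLR}. In the resulting orthant we run the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh~\cite{TKE}, with a linear price on the center of the ellipsoid. The number of cuts then depends on $\|x^*\|_1$ and not on $n$. The cuts come from steps of Auslender-Teboulle type~\cite{AT} that fail a sufficient decrease test. Cutting-plane centers were earlier combined with gradient methods by Bubeck and Lee~\cite{BL}.

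Section~\ref{sec:est} introduces the active-set estimate, the step and the ellipsoids. Section~\ref{sec:alg} states and analyzes the algorithm. Section~\ref{sec:opt} proves the lower bound and treats other feasible sets, and Section~\ref{sec:conc} concludes.

\section{The active-set estimate and the cuts}\label{sec:est}
We keep a set $N\subseteq\{1,\ldots,n\}$ of indices estimated to be non-active, and hold all other variables at zero. Let
\[
\B_N=\{x\in\B\colon x_i=0 \text{ for all } i\notin N\}.
\]
We denote by $P_X$ the Euclidean projection onto $X$, by $e$ the vector of ones and by $e_i$ the coordinate vectors. Throughout this section, $k$ is a positive integer and
\begin{equation}\label{par}
r=\frac{\tau}{k},\qquad \epsilon_k=\frac{Lr^2}{k}=\frac{L\tau^2}{k^3}.
\end{equation}

\begin{definition}\label{def:est}
Given $N$ and $g\in\R^n$, let $J$ consist of $k^2$ indices outside $N$ with the largest values of $|g_i|$, or of all indices outside $N$ if fewer remain. The enlarged estimate is $N^+=N\cup J$.
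\end{definition}

The set $N^+$ need not contain the support of $x^*$. The next result provides a substitute for $x^*$ in $\B_{N^+}$. It adapts the move of~\cite{CDLR}, which transfers the mass of the active variables to one variable with largest gradient component. Spreading that mass over $k^2$ variables makes the transfer short in the Euclidean norm.

\begin{proposition}\label{prop:transfer}
There is $\tilde x\in\B_{N^+}$ with $g^T\tilde x\le g^Tx^*$ and $\|(\tilde x-x^*)_{N^+}\|\le r$.
\end{proposition}
\begin{proof}
If $N^+$ contains every index, take $\tilde x=x^*$. Otherwise $|J|=k^2$. Put $\mu=\sum_{i\notin N^+}|x^*_i|\le\tau$ and
\[
\tilde x_i=\begin{cases}
x^*_i, & i\in N,\\
x^*_i-\sign(g_i)\,\mu/k^2, & i\in J,\\
0,& i\notin N^+.
\end{cases}
\]
Then $\|\tilde x\|_1\le\|x^*\|_1$ and $\|(\tilde x-x^*)_{N^+}\|\le\mu/k\le r$. By the choice of $J$,
\[
g^T(\tilde x-x^*)\le\mu\max_{i\notin N^+}|g_i|-\frac{\mu}{k^2}\sum_{i\in J}|g_i|\le0.\qedhere
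\]
\end{proof}

\subsection{Descent property}
Let $x\in\B_N$ be the current point, and let $w\in\R^n$ be a search point supported on $N$, possibly infeasible. A \emph{trial step} computes
\begin{equation}\label{step1}
u=P_\B(w),\qquad q=x+\frac1k(u-x),\qquad g=\nabla\varphi(q),
\end{equation}
forms $N^+$ by Definition~\ref{def:est}, and sets
\begin{equation}\label{step2}
p=P_{\B_{N^+}}\Bigl(u-\frac kL\,g\Bigr),\qquad x^+=x+\frac1k(p-x),\qquad d=w-p.
\end{equation}
We have $u\in\B_N$, because zeroing a component outside $N$ preserves feasibility and does not increase the distance to $w$. Hence $q\in\B_N$, while $x^+$ and $d$ are supported on $N\cup\supp(p)\subseteq N^+$. The step is \emph{successful} if
\begin{equation}\label{test}
\varphi(x^+)\le\varphi(x)-\epsilon_k/k.
\end{equation}
Unless $x$ is already accurate, an unsuccessful step separates $w$ from $x^*$ with a margin.

\begin{proposition}\label{prop:descent}
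If $\varphi(x)-\varphi^*\ge6\epsilon_k$ and~\eqref{test} fails, then $d\ne0$ and
\begin{equation}\label{margin}
d^T(w-x^*)\ge2r\|d\|.
\end{equation}
\end{proposition}
\begin{proof}
Let $\ell(z)=\varphi(q)+g^T(z-q)$ and take $\tilde x$ from Proposition~\ref{prop:transfer}. Convexity gives $\ell(x)\le\varphi(x)$ and $\ell(\tilde x)\le\ell(x^*)\le\varphi^*$. Since $x^+-q=(p-u)/k$, the Lipschitz continuity of $\nabla\varphi$ gives
\begin{equation}\label{upper}
\varphi(x^+)\le\ell(x^+)+\frac{L}{2k^2}\bigl(\|p-u\|^2+r^2\bigr).
\end{equation}
The extra term $r^2$ is included for use in Section~\ref{sec:other}. The optimality condition of the projection defining $p$ yields $g^T(p-\tilde x)\le\frac Lk(u-p)^T(p-\tilde x)$. Therefore
\[
\ell(x^+)=\Bigl(1-\frac1k\Bigr)\ell(x)+\frac1k\ell(p)
\le\varphi(x)-\frac{\varphi(x)-\varphi^*}{k}+\frac L{k^2}(u-p)^T(p-\tilde x).
\]
Moreover $\|u-\tilde x\|\le\|w-\tilde x\|$, because $\tilde x\in\B$. It follows that
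\[
\begin{split}
2(u-p)^T(p-\tilde x)+\|p-u\|^2&=\|u-\tilde x\|^2-\|p-\tilde x\|^2\\
&\le\|w-\tilde x\|^2-\|p-\tilde x\|^2=2d^T(w-\tilde x)-\|d\|^2.
\end{split}
\]
Substituting into~\eqref{upper}, we find
\[
\varphi(x^+)\le\varphi(x)-\frac{\varphi(x)-\varphi^*}{k}+\frac L{2k^2}\bigl(2d^T(w-\tilde x)-\|d\|^2+r^2\bigr).
\]
As $\epsilon_k/k=Lr^2/k^2$, the two hypotheses force the last bracket to exceed $10r^2$. Thus
\begin{equation}\label{margin3}
d^T(w-\tilde x)>\tfrac12\bigl(\|d\|^2+9r^2\bigr)\ge3r\|d\|,
\end{equation}
and in particular $d\neq0$. Finally, $d$ is supported on $N^+$, so $d^T(\tilde x-x^*)\ge-r\|d\|$. Adding this to~\eqref{margin3} gives~\eqref{margin}.
\end{proof}

\subsection{Choice of the search points}
We now choose $w$ so that~\eqref{margin} can occur only $O(k)$ times. Let $D=[\,I\ \ {-I}\,]\in\R^{n\times2n}$. Search points have the form $w=rDy$ with $y\in\R^{2n}_+$.

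For a symmetric positive definite matrix $B$, consider the ellipsoid $E(y,B)=\{y+Bz\colon\|z\|\le1\}$. It lies in the half-space $\{z\colon a^Tz\le\beta\}$ if and only if
\begin{equation}\label{incl}
a^Ty+\|Ba\|\le\beta.
\end{equation}

\begin{definition}
The price of $E=E(y,B)\subset\R^{2n}$ is
\[
\Phi(E)=e^Ty-2n-\log\det B.
\]
For a polyhedron $Q\subseteq\R^{2n}_+$, let $\Phi^*(Q)$ be the infimum of $\Phi(E)$ over all $E\subseteq Q$, with $\inf\emptyset=+\infty$. A point $y$ is a \emph{center} of $Q$ if some $E(y,B)\subseteq Q$ has price at most $\Phi^*(Q)+1/60$.
\end{definition}

Let $S=\{i,n+i\colon i\in N\}$. We call $E(y,B)$ \emph{reduced} if $y_j=1$ and $Be_j=e_j$ for every $j\notin S$. In that case $Dy$ is supported on $N$. The first lemma shows that the active variables can be ignored when computing a center.

\begin{lemma}\label{lem:reduce}
Let $Q$ be defined by $z\ge0$ and by inequalities that involve only the coordinates in $S$. Then $\Phi^*(Q)$ equals the infimum over reduced ellipsoids. Moreover, every $E(y,B)\subseteq\R^{2n}_+$ satisfies
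\begin{equation}\label{hadamard}
\Phi(E(y,B))\ge\sum_{j=1}^{2n}(y_j-1-\log y_j)\ge0.
\end{equation}
In particular, $\Phi^*(\R^{2n}_+)=0$ and $e$ is a center of $\R^{2n}_+$.
\end{lemma}
\begin{proof}
Let $E(y,B)\subseteq Q$ and $\Sigma=B^2$. By~\eqref{incl}, $y_j\ge\Sigma_{jj}^{1/2}>0$ for all $j$. Fischer's determinant inequality gives
\[
\det\Sigma\le\det\Sigma_{SS}\prod_{j\notin S}\Sigma_{jj}\le\det\Sigma_{SS}\prod_{j\notin S}y_j^2.
\]
Replace $y_j$ by $1$ for $j\notin S$, and replace $\Sigma$ by the block diagonal matrix with blocks $\Sigma_{SS}$ and $I$. The new ellipsoid is reduced, and it lies in $Q$ by~\eqref{incl}. Its price is lower by at least $\sum_{j\notin S}(y_j-1-\log y_j)$, a sum of non-negative terms. For $S=\emptyset$ the new ellipsoid is $E(e,I)$, whose price is zero, and we obtain~\eqref{hadamard}.
\end{proof}

The second lemma is a variant of the volume inequality for inscribed ellipsoids~\cite{Khachiyan,TKE}. Because of the linear term in $\Phi$, the proof must also control the center of the ellipsoid that it constructs.

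\begin{lemma}\label{lem:cut}
Let $y$ be a center of $Q$, let $a\ne0$, and let $Q'=\{z\in Q\colon a^T(z-y)\le0\}$. Then $\Phi^*(Q')\ge\Phi^*(Q)+1/10$.
\end{lemma}
\begin{proof}
Let $E\subseteq Q$ be centered at $y$ with $\Phi(E)\le\Phi^*(Q)+1/60$, and let $E'$ be any ellipsoid in $Q'$. Then $y$ is not interior to $E'$. We claim that the convex hull of $E\cup E'$ contains an ellipsoid $E''$, centered at the midpoint of the two centers, with
\begin{equation}\label{vol}
\vol(E'')^2\ge\tfrac98\vol(E)\vol(E').
\end{equation}
The claim implies $2\Phi^*(Q)\le2\Phi(E'')\le\Phi(E)+\Phi(E')-\log\frac98$. Since $\log\frac98-\frac1{60}>\frac1{10}$, the lemma follows.

The claim is affinely invariant. We may therefore take $E=E(0,I)$ and $E'=E(v,\Lambda)$, where $\|\Lambda^{-1}v\|\ge1$. There are two cases.

(i) \emph{Some eigenvalue of $\Lambda$ is at most $1/2$.} Take $E''=E(v/2,(I+\Lambda)/2)$, which is contained in $\frac12(E+E')$. The ratio $(1+\lambda)^2/(4\lambda)$ is at least $1$ for all $\lambda>0$, and at least $9/8$ for $\lambda\le1/2$. Multiplying over the eigenvalues of $\Lambda$ gives~\eqref{vol}.

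(ii) \emph{All eigenvalues of $\Lambda$ exceed $1/2$.} Take $E''=E(v/2,\Sigma^{1/2})$ with $\Sigma=\Lambda+vv^T/4$. Since $v^T\Lambda^{-1}v\ge\frac12\|\Lambda^{-1}v\|^2\ge\frac12$, we have
\[
\det\Sigma=\bigl(1+\tfrac14v^T\Lambda^{-1}v\bigr)\det\Lambda\ge\tfrac98\det\Lambda,
\]
which is~\eqref{vol}. To check the inclusion, fix a vector $b$ and put
\[
t=b^Tv/2,\qquad \theta=\max\{\|b\|-t,\ \|\Lambda b\|+t\}\ge0.
\]
The support function of the convex hull of $E\cup E'$ at $b$ equals $t+\theta$. That of $E''$ equals $t+(b^T\Sigma b)^{1/2}$, and
\[
b^T\Sigma b\le\|b\|\,\|\Lambda b\|+t^2\le(\theta+t)(\theta-t)+t^2=\theta^2.\qedhere
\]
\end{proof}

The third lemma exhibits an ellipsoid of low price that survives every cut with margin.

\begin{lemma}\label{lem:witness}
There is an ellipsoid $E^*\subseteq\R^{2n}_+$ with $\Phi(E^*)\le k$ and the following property. If $w=rDy$ and $d$ satisfy~\eqref{margin}, then $d^TD(z-y)\le0$ for all $z\in E^*$.
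\end{lemma}
\begin{proof}
Take $E^*=E(y^*,I)$, where
\begin{equation}\label{ystar}
y^*_i=1+\max\{0,x^*_i/r\},\qquad y^*_{n+i}=1+\max\{0,-x^*_i/r\}.
\end{equation}
Then $E^*\subseteq\R^{2n}_+$, $rDy^*=x^*$ and $\Phi(E^*)=\|x^*\|_1/r\le k$. For $z\in E^*$,
\[
d^TD(z-y)\le\frac{d^T(x^*-w)}r+\|D^Td\|\le(\sqrt2-2)\|d\|\le0.\qedhere
\]
\end{proof}

\begin{remark}
The splitting of the variables is what removes $n$ from the bound. The shift by $e$ in~\eqref{ystar} makes room for a unit ball, and it does not change $x$ because $De=0$. The cost $2n$ of this shift is the same for $E^*$ and for the initial ellipsoid $E(e,I)$, so it cancels.
\end{remark}

\section{The algorithm}\label{sec:alg}
Algorithm~\ref{alg} runs in stages $k=1,2,4,\ldots$ Each iteration makes one trial step. A successful step moves $x$ and keeps the search point. An unsuccessful step keeps $x$, adds a cut and moves the search point.

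The algorithm uses a routine \texttt{Center}, which either returns the center of a reduced ellipsoid in $Q$ or reports failure. Our only requirement is that it return a center of $Q$ whenever $\Phi^*(Q)\le k$.

\begin{algorithm}[ht]
\caption{Active-set method with ellipsoid centers}\label{alg}
\begin{algorithmic}[1]
\State Choose $j$ maximizing $|\nabla_j\varphi(0)|$; set $x=-\tau\sign(\nabla_j\varphi(0))\,e_j$, $N=\{j\}$
\For{$k=1,2,4,\ldots$}
\State Set $r$ and $\epsilon_k$ by~\eqref{par}, $Q=\R^{2n}_+$ and $y=e$
\For{$53k$ iterations}
\State Set $w=rDy$ and compute $p$, $x^+$, $d$ by~\eqref{step1}--\eqref{step2}
\State Set $N=N\cup\supp(p)$
\If{$\varphi(x^+)\le\varphi(x)-\epsilon_k/k$}
\State Set $x=x^+$
\Else
\State Set $Q=\{z\in Q\colon d^TD(z-y)\le0\}$
\State Set $y=\texttt{Center}(Q)$; on failure, end the stage
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By induction, $x\in\B_N$, the search point is supported on $N$, and the cuts involve only coordinates in $S$. The results of Section~\ref{sec:est} thus apply at every iteration.

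\subsection{Complexity analysis}
We begin with the progress made in one stage.

\begin{lemma}\label{lem:stage}
If $\varphi(x)-\varphi^*\le48\epsilon_k$ at the start of stage $k$, then $\varphi(x)-\varphi^*<6\epsilon_k$ at its end.
\end{lemma}
\begin{proof}
Suppose not. Since $\varphi(x)$ never increases, $\varphi(x)-\varphi^*\ge6\epsilon_k$ throughout the stage. By Proposition~\ref{prop:descent}, every unsuccessful step has $d\ne0$ and satisfies~\eqref{margin}. By Lemma~\ref{lem:witness}, we always have $E^*\subseteq Q$, and hence $\Phi^*(Q)\le k$. So \texttt{Center} always returns a center, and all $53k$ iterations are performed.

The value $\Phi^*(Q)$ starts at $0$ by Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:cut} with $a=D^Td$, it grows by at least $1/10$ at each unsuccessful step. There are thus at most $10k$ such steps. Each successful step lowers $\varphi(x)$ by at least $\epsilon_k/k$, and the total decrease is at most $42\epsilon_k$. There are thus at most $42k$ successful steps. This accounts for only $52k$ iterations, a contradiction.
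\end{proof}

Next we bound the work. We count operations on real numbers, including square roots and logarithms.

\begin{lemma}\label{lem:cost}
Up to the end of stage $k$ we have $|N|\le61k^3$, and \texttt{Center} can be implemented deterministically in $\poly(k)$ operations.
\end{lemma}
\begin{proof}
Stage $j$ adds at most $53j\cdot j^2$ indices. Summing over $j=1,2,4,\ldots,k$ gives $|N|\le1+53(8k^3-1)/7\le61k^3$.

Let $s=|S|=2|N|$. By Lemma~\ref{lem:reduce}, it suffices to minimize $e^Ty-s-\log\det B$ to accuracy $1/60$, over $y\in\R^s$ and positive definite $B\in\R^{s\times s}$, under at most $s+53k$ constraints~\eqref{incl}. This is a convex program. We discard constraints with $a=0$ and scale the others so that $\|a\|=1$.

Assume $\Phi^*(Q)\le k$, and take a feasible $(y,B)$ whose price is at most $\Phi^*(Q)+1/240$. From~\eqref{hadamard} and $\log t\le t/2$, we get $y_j\le2k+4$. As $\|Be_j\|\le y_j$, the pair $(y,B)$ has norm at most $\poly(k)$. Also $\det B\ge\exp(-s-k-1)$, so the least eigenvalue of $B$ is at least $2^{-\poly(k)}$. Multiplying $B$ by $\exp(-1/(240s))$ raises the price by $1/240$ and leaves a slack of at least $2^{-\poly(k)}$ in every constraint.

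Consequently, a known ball of radius $R=\poly(k)$ contains a ball of radius $\rho=2^{-\poly(k)}$ made of feasible points with price at most $\Phi^*(Q)+1/60$. For a convex program in $M$ variables with this property, the classical ellipsoid method finds a feasible point with at most that price in $O(M^2\log(R/\rho))$ steps~\cite{BN}. Each step takes $\poly(k)$ operations. We run this many steps and return the best feasible point found, reporting failure if there is none.
\end{proof}

The main result follows from the two lemmas.

\begin{theorem}\label{th:main}
Let $\varphi$ be convex with $L$-Lipschitz gradient. At the end of stage $k$ of Algorithm~\ref{alg},
\[
\varphi(x)-\varphi^*<\frac{6L\tau^2}{k^3}.
\]
By then the algorithm has made at most $212k$ oracle calls, all at feasible points with at most $61k^3$ non-zero components. Each iteration takes $O(n)+\poly(k)$ further operations.

In particular, for $0<\epsilon\le L\tau^2$, accuracy $\epsilon$ is reached within $771\,(L\tau^2/\epsilon)^{1/3}$ calls, at a point with at most $2928\,L\tau^2/\epsilon$ non-zero components.
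\end{theorem}
\begin{proof}
The starting point minimizes $\nabla\varphi(0)^Tz$ over $\B$. It therefore satisfies
\[
\varphi(x)\le\varphi(0)+\nabla\varphi(0)^Tx^*+\tfrac12L\tau^2\le\varphi^*+\tfrac12\epsilon_1.
\]
Since $6\epsilon_k=48\epsilon_{2k}$, Lemma~\ref{lem:stage} applies to every stage in turn.

The initialization makes two calls, at the origin and at the starting point. Each iteration makes two more, at $q$ and $x^+$. The total is at most $2+106(2k-1)\le212k$. The set $J$ is found by linear-time selection in $O(n)$ operations. All other computations, including the two projections, involve only the indices in $N^+$. Lemma~\ref{lem:cost} then gives the bounds on sparsity and work.

For the last statement, take the least power of two with $k^3\ge6L\tau^2/\epsilon$. It satisfies $k^3<48L\tau^2/\epsilon$.
\end{proof}

\section{Optimality results}\label{sec:opt}
For $\nu\in[0,1]$, let $\mathcal F_\nu(L)$ be the class of convex functions on $\R^n$ such that
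\[
\|\nabla\varphi(x)-\nabla\varphi(z)\|\le L\|x-z\|^\nu\qquad\text{for all }x\ne z.
\]
For $\nu=0$, the symbol $\nabla\varphi$ denotes the subgradient returned by the oracle, so the class includes all convex $L/2$-Lipschitz functions. An algorithm for a feasible set $X$ may call the oracle anywhere in $\R^n$, and must output a point $\hat x\in X$.

\subsection{Lower bound}
A \emph{cube} of dimension $m$ and half-side $a$ is a set $\{c+\sum_{i=1}^mt_iu_i\colon|t_i|\le a\}$ with $u_1,\ldots,u_m$ orthonormal. The hard functions below are smoothed maxima, as in~\cite{GN}. Randomized lower bounds in related settings appear in~\cite{BGP,DG}. We draw the offsets of the affine pieces at random, which handles randomized algorithms in dimension $O(T)$ with no logarithmic loss.

\begin{proposition}\label{prop:lower}
Let a compact convex set $X$ contain a cube of dimension $m=32T$ and half-side $a$. For every randomized algorithm that makes at most $T$ calls, there is a differentiable $\varphi\in\mathcal F_\nu(L)$ with
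\[
\Ex\,\varphi(\hat x)-\min_X\varphi\ge\frac{La^{1+\nu}}{48\,(64T)^\nu}.
\]
\end{proposition}
\begin{proof}
Translate so that $c=0$, and let $\delta=a/(2m)$. Give each index $i\le m$ an independent \emph{label} $(s_i,j_i)$, uniform on $\{-1,1\}\times\{1,\ldots,m\}$. Define
\[
\ell_i(x)=s_iu_i^Tx-j_i\delta,\qquad
\psi(x)=\max_{\pi\ge0,\ e^T\pi=1}\Bigl\{\sum_i\pi_i\ell_i(x)-\frac\delta2\|\pi\|^2\Bigr\}.
\]
The maximizer $\pi(x)$ is the projection of $(\ell_i(x)/\delta)_i$ onto the unit simplex, and $\nabla\psi(x)=\sum_i\pi_i(x)s_iu_i$. Thus $\nabla\psi$ is $(1/\delta)$-Lipschitz and has norm at most $1$, so $\varphi=\frac12L\delta^\nu\psi$ belongs to $\mathcal F_\nu(L)$. Also,
\begin{equation}\label{psi}
\min_X\psi\le\psi\Bigl(-a\sum_is_iu_i\Bigr)\le-a,\qquad \psi(x)\ge\max_i\ell_i(x)-\frac\delta2.
\end{equation}
We have $\pi_i(x)=\max\{0,\ell_i(x)/\delta-\theta\}\le1$ for a common threshold $\theta$. So $\pi_i(x)>0$ only if $\ell_i(x)>\max_l\ell_l(x)-\delta$. The indices with this property and their labels determine the answer of the oracle.

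By averaging, it suffices to prove the bound in expectation over the labels for a deterministic algorithm. We answer its call at $x$ as follows. List all triples $(i,s,j)$ by decreasing value of $su_i^Tx-j\delta$, breaking ties in a fixed way. Test them in this order, asking whether $(s_i,j_i)=(s,j)$, until a test succeeds, say at value $\lambda$. Then test the remaining triples with value greater than $\lambda-\delta$. There are at most $2m$ of these, one for each pair $(i,s)$. The outcomes determine the answer.

Call an index \emph{open} until a test on it succeeds or $m/2$ different tests on it have failed. In the second case we disclose its label. Call a test \emph{new} if it concerns an open index and a label not yet tested for it. Given all outcomes and disclosures so far, the labels of the open indices are independent and uniform on their untested values. A new test therefore succeeds with conditional probability between $1/(2m)$ and $2/(3m)$.

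In one call, the expected number of new tests is at most $2m$ up to the first success, and at most $2m$ after it. The total number $Z$ of new tests thus has $\Ex Z\le4mT$. At most $2Z/m$ indices are closed by disclosure, and in expectation at most $2\Ex Z/(3m)$ are closed by a success. The expected number of closed indices is then at most $32T/3=m/3$. So, with probability at least $2/3$, some index is open at the end.

Let $i$ be the first such index. Each sign has more than $m/2$ untested labels, so $s_iu_i^T\hat x\ge0$ with conditional probability at least $1/4$. In that event, \eqref{psi} gives $\psi(\hat x)\ge-m\delta-\delta/2\ge-3a/4$. Hence $\Ex[\psi(\hat x)-\min_X\psi]\ge\frac23\cdot\frac14\cdot\frac a4=\frac a{24}$. Multiplying by $\frac12L\delta^\nu$ completes the proof.
\end{proof}

If $n\ge m$, the ball $\B$ contains a cube of dimension $m$ and half-side $\tau/m$. This gives the counterpart of Theorem~\ref{th:main}.

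\begin{corollary}\label{cor:l1}
If $n\ge32T$, every randomized algorithm for~\eqref{prob} that makes at most $T$ calls has worst-case expected error at least $2^{-22}L\tau^2/T^3$.
\end{corollary}

The sparsity in Theorem~\ref{th:main} is optimal too, by a standard example~\cite{Clarkson,Jaggi}. Let $n\ge2s$, let $\bar x$ have $2s$ components equal to $\tau/(2s)$ and the others zero, and let $\varphi(x)=\frac L2\|x-\bar x\|^2$. Every point with at most $s$ non-zero components then has error at least $L\tau^2/(8s)$.

\subsection{Other feasible sets and H\"older gradients}\label{sec:other}
Let $X\ne\{0\}$ be a non-empty compact convex set, and let $h(t)=\min\{|t|,t^2\}$. For $k\ge1$, define $r_k=r_k(X)$ as the solution $r>0$ of
\begin{equation}\label{rk}
\max_{x\in X}\sum_{i=1}^nh(x_i/r)=k.
\end{equation}
The solution exists and is unique, since the left-hand side decreases continuously and strictly from $+\infty$ to $0$. As $h(t/c)\le h(t)/c$ for $c\ge1$, we have
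\begin{equation}\label{doubling}
r_k\le c\,r_{ck}\qquad\text{for all }c\ge1.
\end{equation}
We call $X$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{lemma}\label{lem:cube}
If $X$ is symmetric and $m\le n$, then $X$ contains a cube of dimension $m$ and half-side $r_{4m}$.
\end{lemma}
\begin{proof}
By convexity and sign invariance, $x\in X$ and $|z_i|\le|x_i|$ for all $i$ imply $z\in X$. Let $r=r_{4m}$ and take $x\in X$, $x\ge0$, with $\sum_ih(x_i/r)=4m$.

Suppose first that $\sum_{x_i<r}x_i^2\ge2mr^2$. From these components we can greedily form $m$ disjoint groups, each with sum of squares in $[r^2,2r^2)$. The normalized restrictions of $x$ to the groups are the axes of the required cube.

Otherwise $\sum_{x_i\ge r}x_i>2mr$. The $m$ largest components either are all at least $r$, or include every component that is. In both cases their sum is at least $mr$. Averaging $x$ over their permutations gives a point of $X$ with $m$ components at least $r$, and hence a coordinate cube.
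\end{proof}

\begin{theorem}\label{th:general}
There are absolute constants $c,C>0$ such that the following holds for all $\nu\in[0,1]$, $L>0$ and integers $T\ge1$.
\begin{enumerate}
\item[(i)] For every $X$ as above, a deterministic algorithm that knows $X$, $\nu$ and $L$ and makes at most $T$ calls has error at most $C\,L\,r_T(X)^{1+\nu}/T^\nu$ on $\mathcal F_\nu(L)$.
\item[(ii)] If $X$ is symmetric and $n\ge32T$, every randomized algorithm that makes at most $T$ calls has worst-case expected error at least $c\,L\,r_T(X)^{1+\nu}/T^\nu$ on $\mathcal F_\nu(L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(ii) follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:cube}, because $r_{128T}\ge r_T/128$ by~\eqref{doubling}.

For~(i), run Algorithm~\ref{alg} with $N=\{1,\ldots,n\}$ and with both projections taken onto $X$. In stage $k$, use $L_k$ in place of $L$, where
\[
r=r_k,\qquad L_k=L\,(r_k/k)^{\nu-1},\qquad \epsilon_k=\frac{L_kr_k^2}{k}=\frac{Lr_k^{1+\nu}}{k^\nu}.
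\]
Start from a minimizer over $X$ of $\nabla\varphi(\bar x)^Tz$, for any $\bar x\in X$. Three parts of the analysis need to be checked.

\emph{The descent property.} Functions in $\mathcal F_\nu(L)$ satisfy
\begin{equation}\label{holder}
\varphi(z)\le\varphi(q)+\nabla\varphi(q)^T(z-q)+\frac L{1+\nu}\|z-q\|^{1+\nu}.
\end{equation}
As in~\cite{DGN}, we bound the last term by a quadratic plus a constant. Young's inequality gives $t^{1+\nu}/(1+\nu)\le(t^2+1)/2$ for $t\ge0$. With $t=\|p-u\|/r$, we obtain~\eqref{upper} with $L_k$ in place of $L$. The proof of Proposition~\ref{prop:descent} now applies with $\tilde x=x^*$, and~\eqref{margin3} gives the margin $d^T(w-x^*)>3r\|d\|$.

\emph{The surviving ellipsoid.} Put $v=x^*/r$, and let $E^*=E(y^*,B)$ with $B$ diagonal. If $|v_i|\ge1$, define $y^*_i$ and $y^*_{n+i}$ by~\eqref{ystar}, and let both diagonal entries of $B$ be $1$. If $|v_i|<1$, set
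\[
y^*_i=B_{ii}=1+v_i/2,\qquad y^*_{n+i}=B_{n+i,n+i}=1-v_i/2.
\]
Then $E^*\subseteq\R^{2n}_+$, $rDy^*=x^*$ and
\[
\Phi(E^*)=\sum_{|v_i|\ge1}|v_i|-\sum_{|v_i|<1}\log\bigl(1-v_i^2/4\bigr)\le\sum_ih(v_i)\le k.
\]
Since $\|BD^Td\|\le\frac32\sqrt2\,\|d\|\le3\|d\|$, this ellipsoid survives every cut with the above margin. Hence Lemma~\ref{lem:stage} remains valid.

\emph{The sequence of stages.} By~\eqref{rk}, every $x\in X$ has $\|x\|\le r_1$. By~\eqref{holder}, the starting error is then at most $L(2r_1)^{1+\nu}/(1+\nu)\le2\epsilon_1$. By~\eqref{doubling}, $\epsilon_k\le b^3\epsilon_{bk}$ for all $b\ge1$, and in particular $6\epsilon_k\le48\epsilon_{2k}$. So the error is below $6\epsilon_k$ after at most $212k$ calls.

If $T\ge212$, take the largest power of two with $212k\le T$. The error is at most $6\cdot424^3\epsilon_T$. If $T<212$, output the starting point, which needs one call and has error at most $2\cdot212^3\epsilon_T$.
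\end{proof}

For example, the $\ell_p$-ball of radius $\tau$, with $1\le p\le2$, has $r_T=\tau T^{-1/p}$ for $T\le n$. Indeed $h(t)\le|t|^p$, and a vector with $T$ equal non-zero components attains the bound. For $n\ge32T$, the minimax error is therefore of exact order
\[
L\,\tau^{1+\nu}\,T^{-\nu-(1+\nu)/p}.
\]
With $p=1$ and $\nu=0$ this is $L\tau/T$, which removes the logarithmic factors from the non-smooth problem over the $\ell_1$-ball as well. In the same way, the elastic-net set $\{x\colon\|x\|_1\le\tau,\ \|x\|\le\rho\}$ has $r_T=\min\{\tau/T,\ \rho/\sqrt T\}$ for $T\le n$.

\section{Conclusions}\label{sec:conc}
For $n\ge32T$, the minimax error of smooth convex minimization over the $\ell_1$-ball has exact order $L\tau^2/T^3$. A deterministic active-set method attains it, with iterates of optimal sparsity. In the same regime, the radius~\eqref{rk} determines the minimax error over every symmetric convex set.

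Unlike the convergence result of~\cite{CDLR}, our bounds require convexity and a known Lipschitz constant. The cost of computing a center on the $\ell_1$-ball does not depend on $n$, but it is a polynomial of high degree in the number of iterations, and we make no claim about practical speed. It remains open whether a cheaper center gives the same rate.

\end{document}
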